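# Explicit Quasi-Cyclic Measurement Matrices from Circulant Permutation Arrays and Shortened Array Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Xia proposed the parity-check matrices of array codes, which are arrays of $q\times q$ circulant permutation matrices, as measurement matrices for compressed sensing. The known worst-case guarantees for such arrays stop near the square root of the number of rows. In this paper, for all $q,L\ge2$ and $0<\varepsilon<1$, we construct in deterministic polynomial time an array with $L$ block-columns and $\varepsilon^{-2}(\log qL)^{O(1)}$ block-rows. Its *spark* and its binary minimum distance equal $2q$, the largest possible value, and *basis pursuit* (BP) stably recovers every $(1-\varepsilon)q$-sparse signal. Thus $k(\log n)^{O(1)}$ deterministic quasi-cyclic measurements suffice for all $k$-sparse signals of length $n$. These arrays need not come from array codes. For array codes themselves, let $\kappa,\lambda>0$ be fixed with $\sqrt\kappa+\sqrt\lambda<1$, and let $q$ be a sufficiently large prime. We give an explicit shortened improper array code with $(\log q)^{O(1)}$ block-rows and at least $q^\lambda$ block-columns for which BP stably recovers every $q^\kappa$-sparse signal.**

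## I. Introduction

*Compressed sensing* (CS) [1], [2] asks for a matrix $H\in\mathbb R^{m\times n}$, $m\ll n$, such that every $k$-sparse signal $\boldsymbol x$ can be found from $\boldsymbol y=H\boldsymbol x$. The measurements determine all such signals exactly when $spark(H)>2k$, where $spark(H)$ is the least weight of a nonzero real null vector [3]. The standard efficient decoder is *basis pursuit* (BP). If $\|H\boldsymbol x-\boldsymbol y\|_1\le\eta$, it returns a solution $\hat{\boldsymbol x}$ of

$$\min\|\boldsymbol x'\|_1\quad s.t.\quad \|H\boldsymbol x'-\boldsymbol y\|_1\le\eta. \tag{1}$$

We write $\sigma_k(\boldsymbol x)$ for the $l_1$-distance from $\boldsymbol x$ to the set of $k$-sparse vectors.

Gaussian matrices need only $O(k\log(n/k))$ rows, but they are dense, unstructured and random. Building on the link between LDPC codes and CS [4], Liu and Xia [5] proposed the parity-check matrices $H(r,q)$ of *array codes* [6], [7] and their shortened versions. These are arrays of circulant permutation matrices with $r$ block-rows, so sampling uses only shifts and additions. In the simulations of [5] they often matched or beat Gaussian matrices. However, the general bound proved there for $H(r,q)$ is only $spark\ge2r$, and a better bound was left as future work.

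Lotfi and Vidyasagar [8] later proved robust recovery by BP for $k<r$. Minimum distances for small $r$ are studied in [9]. Arguments based on girth cannot go much further, since these arrays have girth at most 12 [10]. All published worst-case guarantees that we know for them have $k=O(\sqrt m)$.

More is known for other kinds of matrices. Lossless expanders allow recovery by BP [11], and the explicit ones in [12], [13] have $k^{1+\alpha}(\log n)^{O(1+1/\alpha)}$ rows. Other explicit constructions beyond $\sqrt m$ appear in [14]–[16]. None of these is an array of circulant permutation matrices. Partial circulant matrices reach $k(\log n)^{O(1)}$ rows when they are dense and random [17]. The quasi-cyclic LDPC codes of large distance in [18] use zero blocks and are designed for constant rate.

In this paper, we show that an array of circulant permutation matrices can be deterministic and still have nearly optimal size.

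- For any circulant size $q\ge2$, any number $L\ge2$ of block-columns and any $0<\varepsilon<1$, we construct an array with $\varepsilon^{-2}(\log n)^{O(1)}$ block-rows, where $n=qL$. Its spark is $2q$ (Theorem 3), and BP stably recovers all signals with $k\le(1-\varepsilon)q$ (Theorem 4). No such array has larger spark or recovers all $q$-sparse signals (Theorem 1).
- The shifts of an array code must have the product form $a_ib_j$, which the first construction does not provide. Under this restriction we obtain sparsity $q^\kappa$ with at least $q^\lambda$ block-columns and polylogarithmic $r$, whenever $\sqrt\kappa+\sqrt\lambda<1$ and the prime $q$ is large (Theorem 5). These codes are shortened and improper.

The first construction uses the dispersers of Ta-Shma, Umans and Zuckerman [19]. The idea of composing a disperser with a superimposed code is taken from Indyk's selectors [20], and imposing local real constraints along a graph follows [15]. The difficulty is that a block-row cannot hash columns freely: it can only rotate whole block-columns. We therefore use the disperser to choose a step in a Cayley graph of $\mathbb Z_q$, in the spirit of the zig-zag product [21], and obtain the local constraints as differences of block-rows. The second construction carries the expanders of Kalev and Ta-Shma [13] over to multiplication modulo $q$.

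## II. Array Codes and Circulant Permutation Arrays

Let $[L]=\{0,\dots,L-1\}$, and let $\log$ have base 2. Let $P$ be the $q\times q$ cyclic shift, $(P\boldsymbol w)(u)=\boldsymbol w(u-1)$ for $u\in\mathbb Z_q$. A *shift function* $s:[L]\to\mathbb Z_q$ defines the *block-row*

$$H_s=\begin{pmatrix}P^{s(0)}&P^{s(1)}&\cdots&P^{s(L-1)}\end{pmatrix}.$$

Its columns are indexed by $(j,c)\in[L]\times\mathbb Z_q$. Column $(j,c)$ has a single 1, in position

$$\pi_s(j,c)\triangleq c+s(j).$$

A stack of $r$ block-rows is an $r\times L$ *circulant permutation array*. It has $m=rq$ rows, $n=qL$ columns and column weight $r$. We split a vector $\boldsymbol z$ of length $n$ into blocks $\boldsymbol z_0,\dots,\boldsymbol z_{L-1}$, so that $H_s\boldsymbol z=\sum_jP^{s(j)}\boldsymbol z_j$. The minimum distance of the binary code with parity-check matrix $H$ is denoted by $d(H)$.

Now let $q$ be an odd prime. Take distinct *slopes* $a_0,\dots,a_{r-1}$ and distinct *labels* $b_0,\dots,b_{L-1}$ in $\mathbb Z_q$. The shift functions $s_i(j)=a_ib_j$ define an *array code* if $L=q$ and a *shortened array code* if $L<q$. The code is *proper* if the slopes form an arithmetic progression, and *improper* otherwise [7].

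We first record what any array can hope to achieve. The arguments are standard, and the factorial bound is that of MacKay and Davey [22].

*Theorem 1:* Let $H$ be an $r\times L$ circulant permutation array with $q,L\ge2$. Then $spark(H)\le2q$, $d(H)\le2q$, and no decoder recovers all $q$-sparse signals. If $L>r$ and $d(H)=2q$, then

$$(r+1)!\ge2q\quad\text{and}\quad r\ge\tfrac12\log L,$$

so that $r=\Omega(\log n/\log\log n)$.

*Proof:* The all-one vectors on two different blocks have the same image under $H$. This proves the first three claims.

View $H$ as an $r\times L$ matrix of monomials over $\mathbb F_2[X]/(X^q-1)$, and take a nonzero minor of the largest order $t\le r$. Adjoin one more column. By Laplace expansion and the maximality of $t$, the $t\times t$ minors of the resulting $t\times(t+1)$ matrix form a nonzero codeword. Its weight is at most $(t+1)!$.

Finally, if $d(H)=2q$, the binary vectors of weight $q-1$ have distinct syndromes. Hence $2^{rq}\ge\binom{qL}{q-1}\ge L^{q-1}$. ■

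## III. Measurement Matrices Based on Circulant Permutation Arrays

In this section $q,L\ge2$ are arbitrary integers, $n=qL$ and $\nu=\lceil\log n\rceil$. We first find a few shift functions that spread out every small set of columns. We then build the matrix and analyze its spark and its performance under BP.

### A. Shift Functions That Spread Every Small Set

We use the following weak form of [19, Th. 1.4].

*Lemma 1 ([19]):* There is an absolute constant $C_0\in\mathbb N$ with the following property. For every $\nu\ge2$ and every power of two $t\le2^\nu$, one can construct deterministically, in time $2^{O(\nu)}$, a bipartite graph such that:

- it has $2^\nu$ left vertices, each of degree $D\le\nu^{C_0}$;
- its right vertex set $W$ satisfies $|W|\ge t/\nu^{C_0}$;
- any $t$ left vertices have at least $|W|/2$ neighbors.

Put $\Delta=4\nu^{2C_0}$, and let $t\le L$ be a power of two. Lemma 1 yields a family $\mathcal U_t$ of at most $\Delta$ maps $[L]\to[t]$ such that

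$$\max_{\phi\in\mathcal U_t}|\phi(J)|\ge t/\Delta\quad\text{for all }J\subseteq[L]\text{ with }|J|\ge t. \tag{2}$$

Indeed, regard $[L]$ as a set of left vertices and the graph as $D$ maps into $W$. One of them takes at least $|W|/(2D)$ values on $J$. If $|W|\le t$, embed $W$ in $[t]$. Otherwise compose with a map $W\to[t]$ whose fibers have size at most $2|W|/t$. In both cases (2) follows.

The next lemma is a derandomized Alon–Roichman theorem [23], [24] combined with the expander mixing lemma. We include its short proof. Put $\beta=4\ln(12q)$.

*Lemma 2:* For every $t\ge1$ one can find, deterministically and in time polynomial in $qt$, a map $g_t:[t]\to\mathbb Z_q$ such that for all $A,U\subseteq\mathbb Z_q$,

$$\bigl|\{(c,v)\in A\times[t]:c+g_t(v)\in U\}\bigr|\le\frac{t|A||U|}{q}+\sqrt{\beta t|A||U|}. \tag{3}$$

*Proof:* Let $\chi$ range over the $2q-2$ functions $\cos(2\pi\xi u/q)$ and $\sin(2\pi\xi u/q)$ of $u\in\mathbb Z_q$, where $\xi\ne0$. Each has mean zero and values in $[-1,1]$. By convexity, the mean of $e^{\pm\gamma\chi}$ is at most $\cosh\gamma\le e^{\gamma^2/2}$. Set $\gamma=\sqrt{2\ln(12q)/t}$ and

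$$\Phi_i=\sum_\chi\cosh\Bigl(\gamma\sum_{v<i}\chi(g_t(v))\Bigr).$$

Given $g_t(0),\dots,g_t(i-1)$, the average of $\Phi_{i+1}$ over the $q$ choices of $g_t(i)$ is at most $e^{\gamma^2/2}\Phi_i$. By trying all choices in finite precision, we find one with $\Phi_{i+1}\le e^{\gamma^2/2+1/t}\Phi_i$.

Since $\Phi_0<2q$, we end with $2\Phi_t\le12q\,e^{\gamma^2t/2}$. Hence $|\sum_v\chi(g_t(v))|\le\sqrt{2t\ln(12q)}$ for every $\chi$, and so

$$\Bigl|\sum_{v}e^{2\pi\mathrm i\,\xi g_t(v)/q}\Bigr|\le\sqrt{\beta t}\qquad(\xi\ne0).$$

Expand the left side of (3) in characters of $\mathbb Z_q$. The trivial character contributes $t|A||U|/q$. By Cauchy–Schwarz and Parseval, the others contribute at most $\sqrt{\beta t}\sqrt{|A||U|}$. ■

Define

$$\mathcal F=\{g_t\circ\phi:\ t\le L\text{ a power of two},\ \phi\in\mathcal U_t\},\qquad\Lambda=\lceil8\beta\nu\Delta^3\rceil.$$

There are at most $\nu$ values of $t$, so $|\mathcal F|\le\nu\Delta$. Both $|\mathcal F|$ and $\Lambda$ are $\nu^{O(1)}$.

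*Theorem 2:* For every set $S\subseteq[L]\times\mathbb Z_q$ with $|S|\le4q$, there is $s\in\mathcal F$ with $|\pi_s(S)|\ge|S|/\Lambda$.

*Proof:* Assume $S\ne\emptyset$, and let $J_c=\{j:(j,c)\in S\}$. For some power of two $t\le L$, the sets $J_c$ with $t\le|J_c|<2t$ have total size at least $|S|/\nu$. There are then at least $|S|/(2t\nu)$ such indices $c$. By (2) and the pigeonhole principle, there are $\phi\in\mathcal U_t$ and $A\subseteq\mathbb Z_q$ such that

$$|A|\ge\frac{|S|}{2t\nu\Delta},\qquad|\phi(J_c)|\ge\frac t\Delta\quad\text{for all }c\in A.$$

Let $s=g_t\circ\phi$ and $U=\pi_s(S)$. Every pair $(c,v)$ with $c\in A$ and $v\in\phi(J_c)$ satisfies $c+g_t(v)\in U$. Thus (3) gives

$$\frac{t|A|}{\Delta}\le\frac{t|A||U|}{q}+\sqrt{\beta t|A||U|}.$$

One of the two terms on the right is at least $t|A|/(2\Delta)$. If it is the first, then $|U|\ge q/(2\Delta)\ge|S|/(8\Delta)$. If it is the second, then

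$$|U|\ge\frac{t|A|}{4\beta\Delta^2}\ge\frac{|S|}{8\beta\nu\Delta^3}.$$

In both cases $|U|\ge|S|/\Lambda$. ■

For $s\in\mathcal F$ and $u\in\mathbb Z_q$, the *cell* $(s,u)$ is the set $\pi_s^{-1}(u)$. It contains exactly one column of each block-column. Theorem 2 has the following consequence.

$(\ast)$ *Every nonempty set of at most $4q$ columns meets some cell in at least $1$ and at most $\Lambda$ elements.*

### B. Construction and Analysis of Spark

Fix $0<\varepsilon<1$, and let $p$ be the least prime with

$$p\ge8\Lambda\nu|\mathcal F|/\varepsilon. \tag{4}$$

To separate the columns inside a cell we use the code of Kautz and Singleton [25]. For $j\in[L]$, let $f_j\in\mathbb F_p[X]$ have the binary digits of $j$ as its coefficients. These polynomials are distinct and have degree less than $\nu$. Let $\mathcal M$ be the indexed family of the $p^2$ *masks*

$$\{j\in[L]:f_j(a)=b\},\qquad(a,b)\in\mathbb F_p^2.$$

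Each $j$ lies in exactly $p$ masks, and two distinct indices lie together in at most $\nu$ masks.

**Construction.** Let $H$ be the circulant permutation array with the shift functions

$$s+2^l\,\mathbf 1_M,\qquad s\in\mathcal F,\quad M\in\mathcal M,\quad0\le l\le\nu, \tag{5}$$

where $\mathbf 1_M$ is the indicator function of $M$. It is computed deterministically in time polynomial in $n$ and $1/\varepsilon$. By Bertrand's postulate, its number of block-rows is

$$r=(\nu+1)p^2|\mathcal F|\le\varepsilon^{-2}(\log n)^{C}$$

for an absolute constant $C$.

Although $H$ has no zero blocks, it controls the masked sums

$$G_{s,M}\,\boldsymbol z\triangleq\sum_{j\in M}P^{s(j)}\boldsymbol z_j.$$

Indeed, when two consecutive block-rows in (5) are subtracted, the blocks outside $M$ cancel:

$$H_{s+2^{l+1}\mathbf 1_M}-H_{s+2^l\mathbf 1_M}=P^{2^l}\bigl(P^{2^l}-I\bigr)G_{s,M},\qquad0\le l<\nu. \tag{6}$$

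*Theorem 3:* Let $H$ be defined by (5). Over any field, the nonzero null vectors of $H$ of weight at most $2q$ are exactly the vectors that equal a constant $\alpha\neq0$ on one block, $-\alpha$ on another, and zero elsewhere. In particular,

$$spark(H)=d(H)=2q.$$

*Proof:* The vectors described are null vectors of every circulant permutation array. Conversely, let $H\boldsymbol z=\mathbf 0$, where $\boldsymbol z\neq\mathbf 0$ has weight at most $2q$. Define $\boldsymbol w$ by $\boldsymbol w_j=(P-I)\boldsymbol z_j$. Its weight is at most $4q$. By (6) with $l=0$,

$$G_{s,M}\boldsymbol w=(P-I)G_{s,M}\boldsymbol z=\mathbf 0\quad\text{for all }s,M.$$

Suppose that $\boldsymbol w\ne\mathbf 0$. By $(\ast)$, some cell $(s,u)$ contains between $1$ and $\Lambda$ elements of its support. Let $(j,c)$ be one of them. Of the $p$ masks containing $j$, at most $(\Lambda-1)\nu<p$ contain the block index of another of these elements. For any remaining mask $M$ we have $(G_{s,M}\boldsymbol w)(u)=\boldsymbol w_j(c)\ne0$, a contradiction.

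Hence $\boldsymbol w=\mathbf 0$, and every block of $\boldsymbol z$ is constant. These constants sum to zero, and at most two of them are nonzero. ■

*Remark 1:* By Theorem 1, the value $2q$ is optimal. When $L>r$, the number of block-rows needed for $d(H)=2q$ is at least of order $\log n/\log\log n$. So the bound on $r$ is optimal up to the exponent $C$.

### C. Recovery by Basis Pursuit

A large spark guarantees only uniqueness. We now show that BP reaches almost the same sparsity, and that it tolerates noise and signals that are not exactly sparse.

*Theorem 4:* Let $H$ be defined by (5), and let $k\le(1-\varepsilon)q$. For every $\boldsymbol x\in\mathbb R^n$ and every $\boldsymbol y$ with $\|H\boldsymbol x-\boldsymbol y\|_1\le\eta$, each solution of (1) satisfies

$$\|\hat{\boldsymbol x}-\boldsymbol x\|_1\le\frac4\varepsilon\,\sigma_k(\boldsymbol x)+\frac8\varepsilon\,\eta. \tag{7}$$

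In particular, BP recovers every $k$-sparse signal exactly from noiseless measurements.

*Proof:* We first show that for all $\boldsymbol z\in\mathbb R^n$ and all sets $S$ of at most $k$ columns,

$$\|\boldsymbol z_S\|_1\le\Bigl(\frac12-\frac\varepsilon4\Bigr)\|\boldsymbol z\|_1+\|H\boldsymbol z\|_1. \tag{8}$$

Let $\mu_j$ be the mean of the entries of $\boldsymbol z_j$. Write $\boldsymbol z=\bar{\boldsymbol z}+\boldsymbol w$, where $\bar{\boldsymbol z}$ equals $\mu_j$ on block $j$. Then $\|\bar{\boldsymbol z}\|_1\le\|\boldsymbol z\|_1$ and $\|\boldsymbol w\|_1\le2\|\boldsymbol z\|_1$.

*Step 1: the constant part.* Summing the measurements of one block-row gives $q|\sum_j\mu_j|\le\|H\boldsymbol z\|_1$. Also $2|\mu_i|\le\sum_j|\mu_j|+|\sum_j\mu_j|$ for every $i$. Therefore

$$\|\bar{\boldsymbol z}_S\|_1\le k\max_i|\mu_i|\le\frac{1-\varepsilon}{2}\bigl(\|\boldsymbol z\|_1+\|H\boldsymbol z\|_1\bigr). \tag{9}$$

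*Step 2: the masked sums of $\boldsymbol w$.* We have

$$G_{s,M}\boldsymbol w=\frac1q\sum_{a=0}^{q-1}(I-P^a)G_{s,M}\boldsymbol z.$$

Each $a$ is a sum of distinct powers $2^l$ with $l<\nu$, and $P$ preserves the $l_1$-norm. Telescoping gives

$$\|G_{s,M}\boldsymbol w\|_1\le\sum_{l<\nu}\|(P^{2^l}-I)G_{s,M}\boldsymbol z\|_1.$$

Each block-row occurs in at most two of the identities (6). Hence

$$\sum_{s,M}\|G_{s,M}\boldsymbol w\|_1\le2\|H\boldsymbol z\|_1. \tag{10}$$

*Step 3: the mass of $\boldsymbol w$ on $S$.* Apply $(\ast)$ to $S$, assign the elements found to their cell, remove them, and repeat. No cell is used twice. So every element of $S$ is assigned to a cell containing it, and each cell receives at most $\Lambda$ elements.

If $(j,c)$ lies in the cell $(s,u)$, then

$$\sum_{M\ni j}(G_{s,M}\boldsymbol w)(u)=p\,\boldsymbol w_j(c)+\sum_{j'\ne j}N_{jj'}\,\boldsymbol w_{j'}(u-s(j')),$$

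where $N_{jj'}\le\nu$ counts the masks containing both $j$ and $j'$. Thus

$$|\boldsymbol w_j(c)|\le\frac\nu p\,\bigl\|\boldsymbol w_{\pi_s^{-1}(u)}\bigr\|_1+\frac1p\sum_M|(G_{s,M}\boldsymbol w)(u)|.$$

Sum this over $S$, using the assigned cell for each element. For each $s$, the cells $(s,u)$ partition the columns. By (4) and (10),

$$\|\boldsymbol w_S\|_1\le\frac{\Lambda\nu|\mathcal F|}{p}\|\boldsymbol w\|_1+\frac{2\Lambda}{p}\|H\boldsymbol z\|_1\le\frac\varepsilon4\|\boldsymbol z\|_1+\frac14\|H\boldsymbol z\|_1.$$

Adding (9) proves (8).

*Step 4: the error of BP.* Let $\boldsymbol z=\hat{\boldsymbol x}-\boldsymbol x$, and let $S$ index the $k$ entries of $\boldsymbol x$ of largest magnitude. From $\|\hat{\boldsymbol x}\|_1\le\|\boldsymbol x\|_1$ we get $\|\boldsymbol z\|_1\le2\|\boldsymbol z_S\|_1+2\sigma_k(\boldsymbol x)$. Moreover, $\|H\boldsymbol z\|_1\le2\eta$. Now (8) yields $\frac\varepsilon2\|\boldsymbol z\|_1\le2\sigma_k(\boldsymbol x)+4\eta$, which is (7). ■

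*Example 1:* Given a signal length $n$ and a sparsity $k\le n/4$, take $q=2k$ and $\varepsilon=1/2$, and pad the signal with zeros to a multiple of $q$. Then

$$m=k(\log n)^{O(1)},$$

which is within a polylogarithmic factor of the number of Gaussian measurements. Sampling takes $n(\log n)^{O(1)}$ additions. The circulant size may also be rounded up to a prime or to a power of two.

## IV. Measurement Matrices Based on Shortened Array Codes

We now require the shifts to be products $a_ib_j$ modulo a prime. For a set $S$ of columns, let $\Gamma(S)$ be the set of rows in which some column of $S$ has a 1.

The following lemma is a variant of the main result of Kalev and Ta-Shma [13], and the proof uses their method.

*Lemma 3:* Let $p$ be a prime, and let $d,h,D$ be positive integers with $h\le p$ and $D<p$. Let $F\subseteq\mathbb F_p[X]$ be a nonempty set of polynomials of degree at most $D$, with $|F|\,dhD<h^d$. Then there is $f\in F$ for which fewer than $dhD$ elements $t\in\mathbb F_p$ satisfy

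$$(X-t)^d\mid g-f\quad\text{for some }g\in F\setminus\{f\}. \tag{11}$$

*Proof:* For $\Psi\in\mathbb F_p[Y_0,\dots,Y_{d-1}]$ of degree less than $h$ in each variable, write $\Psi[f]=\Psi(f,f',\dots,f^{(d-1)})$. This polynomial in $X$ has degree less than $dhD$. Counting coefficients, we find a nonzero $\Psi$ with $\Psi[f]=0$ for all $f\in F$. Choose one of least total degree.

This $\Psi$ is not constant. Let $Y_i$ be the variable of largest index that occurs in it. Since $h\le p$, the derivative $\Psi_i=\partial\Psi/\partial Y_i$ is nonzero. By minimality, $\Psi_i[f]\ne0$ for some $f\in F$. It suffices to show that every $t$ satisfying (11) is a root of $\Psi_i[f]$.

Let $g-f$ vanish at $t$ to order exactly $\rho$, so that $i<d\le\rho\le D<p$. For $i'\le i$, the derivative $(g-f)^{(i')}$ vanishes at $t$ to order exactly $\rho-i'$. Expanding $\Psi[g]$ about $f$ gives

$$0=\Psi[g]-\Psi[f]\equiv\Psi_i[f]\cdot(g-f)^{(i)}\pmod{(X-t)^{\rho-i+1}}.$$

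Here the other linear terms vanish to order at least $\rho-i+1$, and the nonlinear terms vanish to order at least $2(\rho-i)\ge\rho-i+1$. Hence $\Psi_i[f](t)=0$. ■

*Theorem 5:* Let $\kappa,\lambda>0$ satisfy $\sqrt\kappa+\sqrt\lambda<1$. There is a constant $A=A(\kappa,\lambda)$ such that the following holds for every sufficiently large prime $q$, with $\ell=\lceil\log q\rceil$. One can construct, deterministically and in time polynomial in $q$, a shortened array code with $r\le\ell^A$ block-rows and $L\ge q^\lambda$ block-columns whose parity-check matrix $H$ satisfies

$$|\Gamma(S)|\ge(1-3/\ell)\,r|S|\quad\text{whenever }|S|\le2q^\kappa. \tag{12}$$

Consequently $spark(H)>2q^\kappa$ and $d(H)>2q^\kappa$. For $k\le q^\kappa$ and $\|H\boldsymbol x-\boldsymbol y\|_1\le\eta$, each solution of (1) satisfies

$$\|\hat{\boldsymbol x}-\boldsymbol x\|_1\le4\sigma_k(\boldsymbol x)+8\eta/r. \tag{13}$$

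*Proof:* *Step 1: the code.* Fix a rational $\theta$ with $\sqrt\kappa<\theta<1-\sqrt\lambda$. Fix an integer $A$ so large that

$$\kappa'\triangleq\theta(\theta-4/A)>\kappa,\qquad\lambda'\triangleq(1-\theta)(1-\theta-3/A)>\lambda.$$

Set

$$D=\Bigl\lfloor\frac{\log q}{A\log\ell}\Bigr\rfloor,\qquad R=\lfloor q^{1/D}\rfloor,\qquad d=\lceil\theta D\rceil.$$

Let $p$ be the least prime with $p\ge R^\theta$, and put

$$N=\lfloor R/(p\ell^3)\rfloor,\qquad h=\lfloor p/\ell^4\rfloor.$$

As $q\to\infty$ we have $R=\ell^{A+o(1)}$, $h^{d-1}=q^{\kappa'+o(1)}$ and $N^{D-d}=q^{\lambda'+o(1)}$. So for large $q$,

$$d<D<\ell<p\le\min\{R,\ell^A\},\qquad N^{D-d}\ge q^\lambda,\qquad2q^\kappa\,dhD<h^d. \tag{14}$$

For $t\in\mathbb F_p$, let $\alpha_t\in\mathbb Z[X]$ be the monic polynomial with coefficients in $[p]$ that reduces to $(X-t)^d$ modulo $p$. Define the slopes and labels as follows.

- The slopes are the $r=p$ integers $a_t=\alpha_t(R)$.
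- The labels are the $L=N^{D-d}$ integers $b=B(R)$, where $B\in\mathbb Z[X]$ has degree less than $D-d$ and coefficients in $[N]$.

These are base-$R$ expansions of integers below $R^D\le q$. So the slopes are distinct modulo $q$, and so are the labels. We index columns by $(b,c)$ with $c\in[q]$. In block-row $t$, column $(b,c)$ meets the row $c+a_tb\bmod q$.

*Step 2: removing the carries.* Each product $\alpha_tB$ has degree less than $D$. Its coefficients are nonnegative integers at most $\ell pN\le R/\ell^2$, and hence at most $V\triangleq\lfloor R/\ell^2\rfloor$. It follows that $a_tb\le2VR^{D-1}$.

Write $c\in[q]$ as $c=E_c(R)$, where $E_c=\sum_{i=0}^Dc_iX^i$ has $c_i\in[R]$ for $i<D$ and $c_D\ge0$. Call $c$, and every column $(b,c)$, *safe* if

$$c_i+V<R\ \text{ for all }i<D\qquad\text{and}\qquad c+2VR^{D-1}<q.$$

For safe $c$, the addition $c+a_tb$ involves no carry and no reduction modulo $q$. So if two safe columns $(b,c)$ and $(b',c')$, with $b=B(R)$ and $b'=\tilde B(R)$, meet the same row of block-row $t$, then

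$$E_c+\alpha_tB=E_{c'}+\alpha_t\tilde B\quad\text{in }\mathbb Z[X]. \tag{15}$$

For $i<D$, a prescribed value of $c_i$ occurs for at most $\lceil q/R^{i+1}\rceil R^i\le2q/R$ elements $c$. The last condition of safety excludes at most $2Vq/R$ elements. Thus the fraction of unsafe $c$ is at most $2(D+1)V/R\le2/\ell$.

The translations $(b,c)\mapsto(b,c+u\bmod q)$ preserve $|\Gamma(S)|$. Averaging over $u$, we may assume that at least $(1-2/\ell)|S|$ columns of $S$ are safe.

*Step 3: expansion of safe columns.* We claim that every nonempty set $T$ of at most $2q^\kappa$ safe columns contains a column that shares fewer than $p/\ell$ of its rows with the rest of $T$.

Expand all coefficients in base $p$, writing $E_c=\sum_{i<\ell}p^iE_{c,i}$, where each $E_{c,i}$ has coefficients in $[p]$. We identify $E_{c,i}$ with its reduction in $\mathbb F_p[X]$. Let $T_0=T$. For $i=0,\dots,\ell-1$, apply Lemma 3 to

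$$F_i=\{E_{c,i}:(b,c)\in T_i\},$$

which is allowed by (14). Let $f_i$ be the polynomial obtained, and put $T_{i+1}=\{(b,c)\in T_i:E_{c,i}=f_i\}$. All these sets are nonempty. Choose $(b,c)\in T_\ell$.

Suppose another column $(b',c')\in T$ meets the same row of block-row $t$. By (15), $c'\ne c$, and $\alpha_t$ divides $E_{c'}-E_c$. Let $i$ be least with $E_{c',i}\ne E_{c,i}$. Then $(b',c')\in T_i$, and $(E_{c'}-E_c)/p^i$ has integer coefficients. Since $\alpha_t$ is monic, it divides this polynomial in $\mathbb Z[X]$. Reducing modulo $p$ gives

$$(X-t)^d\mid E_{c',i}-f_i.$$

So $t$ satisfies (11) for $F_i$ and $f_i$. Over all $i$, there are fewer than $\ell\,dhD\le\ell^3h\le p/\ell$ such $t$. This proves the claim.

Now remove the safe columns of $S$ one at a time, always taking the column given by the claim. Each has at least $(1-1/\ell)p$ rows that no later one meets. Therefore

$$|\Gamma(S)|\ge(1-1/\ell)(1-2/\ell)\,p|S|,$$

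which implies (12).

*Step 4: consequences.* If $|\Gamma(S)|>r|S|/2$, some row meets $S$ exactly once. Then $S$ is not the support of a null vector over any field. This gives the bounds on $spark(H)$ and $d(H)$.

For BP we use the following result of [11], in the form of [26, Th. 13.10]. Suppose a binary matrix has column weight $r$, and $|\Gamma(S)|\ge(1-\delta)r|S|$ for all $|S|\le2k$, where $\delta<1/6$. Then each solution of (1) satisfies

$$\|\hat{\boldsymbol x}-\boldsymbol x\|_1\le\frac{2(1-2\delta)}{1-6\delta}\,\sigma_k(\boldsymbol x)+\frac{4\eta}{(1-6\delta)r}.$$

For large $q$, (12) allows $\delta=1/12$, and (13) follows. ■

*Example 2:* The matrices of Theorem 5 have $m=q^{1+o(1)}$ rows. For fixed $0<\varepsilon<1$, the choice $\kappa=1-\varepsilon$, $\lambda=\varepsilon^2/4$ recovers sparsity $m^{1-\varepsilon-o(1)}$ with $n\ge m^{1+\varepsilon^2/4-o(1)}$. The opposite choice keeps at least $q^{1-\varepsilon}$ of the $q$ block-columns and recovers sparsity $q^{\varepsilon^2/4}$. In both cases the coherence and girth bounds of [5], [8] guarantee only polylogarithmic sparsity.

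*Remark 2:* The codes of Theorem 5 are necessarily improper. Take slopes $a_i=a_0+ia$ and two labels $b,b'$. Consider the $2r$ columns $(b,c-a_0b)$ and $(b',c-a_0b')$, where $c=va(b-b')$ and $v\in[r]$. They meet at most $r+i$ rows of block-row $i$. So this set has $|\Gamma(S)|<\frac34r|S|$, which contradicts (12) for large $q$.

## V. Conclusions

This paper has shown that arrays of circulant permutation matrices can be deterministic measurement matrices of nearly optimal size. With polylogarithmically many block-rows they attain the largest possible spark $2q$, and BP stably recovers all signals up to any fixed fraction below the limit $k=q$. Shortened improper array codes reach sparsity $q^\kappa$ with $q^\lambda$ block-columns for large primes $q$, whenever $\sqrt\kappa+\sqrt\lambda<1$.

The results are asymptotic. The exponents of the logarithms are large, and the matrices give no compression at the sizes simulated in [5]. We have not improved the bounds for the unshortened matrices $H(r,q)$, and we have not analyzed orthogonal matching pursuit. It remains open whether $O(\log n)$ block-rows suffice in Theorem 4 for fixed $\varepsilon$, and whether the condition on $\kappa$ and $\lambda$ in Theorem 5 can be relaxed.
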